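\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{An Equivalent Resistor Network for Proximal Multitask Learning with Noise-Matched Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal multitask diffusion LMS couples neighboring clusters through $\ell_1$ co-regularizers, so that they can profit from shared entries without knowing which entries are shared. The available guarantees concern stability and do not quantify this benefit. We determine it, up to explicit constants, for every topology and all symmetric link weights. We assume independent data, white regressors, a small step-size scale $\mu$, a regularization strength of order $\sqrt\mu$, and step-sizes matched to the gradient-noise power of each cluster. The algorithm then behaves like a resistor network in which the conductance of a link is its regularization weight divided by the square root of the effective resistance across it. As $\mu\to0$, this network predicts within $2.03$ dB the steady-state mean-square deviation of every node on every entry common to all clusters. When neighbors may differ in a fraction $\rho$ of the entries, it gives the worst-case network error up to absolute constants. On bounded-degree networks, a convex program yields weights that are optimal up to a constant. On large periodic lattices of identical clusters, the best guaranteed error, relative to non-cooperating clusters, has order $\rho^{1/3}$ in dimension one, $\sqrt{\rho\log(2/\rho)}$ in dimension two, and $\sqrt\rho$ in higher dimensions. For colored regressors, the worst-case results hold for a preconditioned variant, with constants that depend on a condition number. The main tool is a dimension-free, two-sided bound on the covariance of a centered Gaussian density penalized by the $\ell_1$-norm of an arbitrary linear map.
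\end{abstract}

\section{Introduction}

We study how accurately a network can learn several related parameter vectors from streaming data. In a single-task network, all nodes seek the same vector, and the steady-state error of diffusion strategies is known in closed form for small step-sizes~\cite{sayed,zhao}. In a multitask network, each cluster of nodes seeks its own vector. Cooperation between clusters then lowers the variance but creates a bias, and the designer needs to know which effect prevails.

Earlier work on this question falls into two groups. In the first, the update is linear. This happens when the indices of the shared entries are known~\cite{plata}, or when the tasks are coupled by quadratic co-regularizers~\cite{chen,graphs}. The mean-square deviation (MSD) then follows from a linear equation. In the second, the nodes know only that neighboring tasks agree on most entries. Nassif, Richard, Ferrari, and Sayed~\cite{nassif} designed a proximal diffusion strategy for this situation. They proved its stability by treating the proximal step as a bounded perturbation, and demonstrated its gain by simulation. Zgheib \emph{et al.}~\cite{zgheib} treated general strongly convex costs. For a regularization strength $\eta=O(\sqrt\mu)$, they showed that the mean-square distance to the regularized minimizer is $O(\mu)$. The bounds in both works increase with $\eta$. They therefore cannot say how much cooperation helps, how the topology matters, or how the links should be weighted.

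We answer these questions for the strategy of~\cite{nassif} with independent data, white regressors, $\eta$ of order $\sqrt\mu$, and the noise-matched step-sizes~\eqref{eq:white}. The signal and noise powers may differ across nodes. The answers are expressed through a resistor network on the graph of clusters, whose conductances solve
\[
\text{conductance of link }e=\frac{\text{regularization weight of }e}{\sqrt{\text{effective resistance across }e}}.
\]
\begin{itemize}
\item The resistance from a cluster to ground gives the small-step-size MSD of its nodes, on each entry common to all clusters, within a factor $8/\pi$. The other entries carry an explicit additional bias term (Theorem~\ref{th:node}).
\item When neighbors differ in at most a fraction $\rho$ of the entries, the worst-case network error lies between $J/3$ and $7J$ for an explicit quantity $J$ (Theorem~\ref{th:worst}). No separation between distinct entries is required. The remainder vanishes with $\mu$, uniformly in the tasks and, under local bounds, in the network size (Theorem~\ref{th:law}).
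\item A convex program determines the best guaranteed error, and weights that attain it, up to a factor of the order of the square root of the maximum degree (Theorem~\ref{th:design}). This yields matching upper and lower bounds for periodic lattices and complete graphs (Corollary~\ref{cor:examples}).
\end{itemize}
The second and third results extend to colored regressors if the update is preconditioned, at the cost of a condition number.

These results rest on Theorem~\ref{th:cov}, which involves no graph. The covariance of any density proportional to $\exp(-\frac12y^\top\Omega y-\sum_l|q_l^\top y|)$, with $\Omega\succ0$, lies between $G$ and $(8/\pi)G$, where $G$ solves an explicit fixed-point equation. The equation itself is known. For $\Omega=0$ it defines the $\ell_1$ Lewis weights~\cite{lewis,cohen}, and it also arises in variational approximations of sparse posteriors~\cite{girolami,seeger}. Our contribution is the comparison with the true covariance.

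The closest results on such densities come from probability. Barthe and Klartag~\cite{barthe} bound variances and spectral gaps of even log-concave perturbations of the product Laplace law. On a lattice, our density is a random surface with absolute-value potential, whose localization in dimensions three and above goes back to~\cite{bricmont}. Sellke~\cite{sellke} bounds the fluctuations of such surfaces on general graphs by those of a network with independent random resistances. That comparison is one-sided, and the law of each resistance depends only on its own link. Letting each resistance depend on the whole network is what gives two-sided bounds for arbitrary weights and degrees. The idea that constant-step-size stochastic algorithms approach Gibbs laws is also not ours; see, e.g.,~\cite{mandt,wang}. We prove the quantitative version needed here.

We recall two inequalities before starting. The \emph{rearrangement inequality} of Brascamp, Lieb, and Luttinger~\cite{bll} states that, for vectors $q_l\in\R^n$ and nonnegative integrable functions $\varphi_l$ on $\R$,
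\begin{equation}\label{eq:bll}
\int_{\R^n}\prod_l\varphi_l(q_l^\top y)\,dy\le\int_{\R^n}\prod_l\varphi_l^*(q_l^\top y)\,dy .
\end{equation}
Here $\varphi^*$ is the even function, nonincreasing on $[0,\infty)$, whose superlevel sets have the same lengths as those of $\varphi$. The \emph{variance inequality} of Brascamp and Lieb~\cite{bl} (see also~\cite[Cor.~8]{barthe}) states that, if $y$ has density proportional to $e^{-V}$ and $V(y)-\frac12y^\top\Omega y$ is convex with $\Omega\succ0$, then
\begin{equation}\label{eq:bl}
\Var\varphi(y)\le\E\{\nabla\varphi(y)^\top\Omega^{-1}\nabla\varphi(y)\}
\end{equation}
for every locally Lipschitz $\varphi$.

\textbf{Notation.} We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\|y\|_X^2=y^\top Xy$. Unmarked norms are Euclidean or spectral. The operators $\col$ and $\diag$ form block vectors and block diagonal matrices, and $\otimes$ is the Kronecker product. We set $\sign(0)=0$. Nodes are indexed by $k,\ell$, clusters by $j,j'$, entries by $m$, and links between clusters by $e$. The positive constants $c,C$ may change from line to line.

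\section{Proximal multitask diffusion and its equivalent resistor network}

\subsection{Network model and algorithm}

The nodes are partitioned into clusters $\C_1,\dots,\C_Q$, with $Q\ge2$. At time $i$, node $k\in\C_j$ observes a regressor $x_k(i)\in\R^M$ and the scalar
\[
d_k(i)=x_k^\top(i)w_j^o+z_k(i),
\]
where $w_j^o$ is the task of its cluster.

\begin{assumption}[Independent data]\label{as:data}
The variables $x_k(i)$ and $z_k(i)$ are mutually independent, have zero mean and finite fourth moments, and have laws that do not depend on $i$. Their covariances satisfy $R_{x,k}\succ0$ and $\sigma_{z,k}^2>0$. The initial estimates are deterministic.
\end{assumption}

The nonnegative coefficients $a_{\ell k}$ and $c_{\ell k}$ vanish unless $k$ and $\ell$ are equal or are neighbors in the same cluster. They satisfy $\sum_\ell a_{\ell k}=1$ and $\sum_kc_{\ell k}=1$. The matrix $A_j=[a_{\ell k}]_{\ell,k\in\C_j}$ is assumed primitive. Its Perron vector $(v_k)_{k\in\C_j}$ is defined by $A_jv=v$ and $\sum_{k\in\C_j}v_k=1$. Neighbors in different clusters are coupled by weights $p_{k\ell}=p_{\ell k}\ge0$, and $p_{k\ell}=0$ for all other pairs.

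Node $k\in\C_j$ runs
\begin{equation}\label{eq:alg}
\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu_kD_j\sum_\ell c_{\ell k}\,x_\ell(i)\,[d_\ell(i)-x_\ell^\top(i)w_k(i)],\\
\phi_k(i+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(i+1),\\
w_k(i+1)&=\phi_k(i+1)-\eta\mu_kD_j\Gamma_k(i+1).
\end{aligned}
\end{equation}
The vector $\Gamma_k$ is defined by $\prox_{\eta\mu_kg_k}(\phi_k)=\phi_k-\eta\mu_k\Gamma_k$, where $\prox_g(\phi)$ minimizes $g(w)+\frac12\|w-\phi\|^2$ and
\[
g_k(w)=\sum_\ell p_{k\ell}\sum_{m=1}^M\alpha_{k\ell}^m(i)\,\big|[w-\phi_\ell(i+1)]_m\big|,
\qquad
\alpha_{k\ell}^m(i)=\alpha\big([w_k(i-1)-w_\ell(i-1)]_m\big).
\]
We take $\alpha\equiv1$ for the $\ell_1$-norm and $\alpha(t)=1/(\epsilon+|t|)$, with $\epsilon>0$ fixed, for the reweighted $\ell_1$-norm. The matrices $D_j\succ0$ have norm one. The choice $D_j=I$ is exactly the strategy of~\cite{nassif}, where $\Gamma_k$ is given in closed form. We use other choices only for colored regressors. The optimality condition of the proximal step reads
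\begin{equation}\label{eq:gamma}
[\Gamma_k]_m=\sum_\ell p_{k\ell}\,\alpha^m_{k\ell}\,s^m_{k\ell},
\qquad
s^m_{k\ell}\in\partial|\cdot|\big([\phi_k-\eta\mu_k\Gamma_k-\phi_\ell]_m\big).
\end{equation}

\subsection{Noise-matched step-sizes}

The curvature and the gradient-noise covariance of cluster $j$ are
\[
H_j=\sum_{k\in\C_j}R_{x,k},\qquad S_j=\sum_{k\in\C_j}\sigma^2_{z,k}R_{x,k}.
\]
Let $h_j$ be the smallest eigenvalue of $H_j$, and put $\kappa=\max_j\|H_j\|/h_j$, $H=\diag\{h_j\}$, and $\cH=\diag\{H_j\}$.

\begin{assumption}[Matched step-sizes]\label{as:step}
We have $\eta=\eta_0\sqrt\mu$ and $\mu_k=\mu\,\bar\mu_j/v_k$ for $k\in\C_j$. The matrices $K_j=\bar\mu_jD_j$ satisfy
\[
\|K_j^{1/2}S_jK_j^{1/2}-2I\|\le\chi\le1 .
\]
\end{assumption}

The number $\chi$ measures the mismatch, and the results are informative when it is small. By the \emph{white case} we mean $R_{x,k}=\sigma^2_{x,k}I$, $D_j=I$, and
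\begin{equation}\label{eq:white}
\mu_k=\frac{2\mu}{v_k\sum_{\ell\in\C_j}\sigma^2_{x,\ell}\sigma^2_{z,\ell}},\qquad k\in\C_j .
\end{equation}
Then $\chi=0$ and $\kappa=1$. This rule weights the clusters inversely to their noise power, as the optimal single-task rule does for nodes~\cite{zhao}. For arbitrary covariances, $K_j=2S_j^{-1}$ also gives $\chi=0$.

The \emph{cluster graph} has a link $e=\{j,j'\}$ whenever $\C_j$ and $\C_{j'}$ contain neighboring nodes. Orient each link arbitrarily. Let $b_e\in\R^Q$ equal $1$ at $j$, $-1$ at $j'$, and $0$ elsewhere. Define
\[
\delta_{e,m}=[w_j^o-w_{j'}^o]_m,\qquad
\lambda_e=\eta_0\,\alpha(0)\!\!\sum_{k\in\C_j,\,\ell\in\C_{j'}}\!\!p_{k\ell},\qquad
\lambda_{e,m}=\lambda_e\frac{\alpha(\delta_{e,m})}{\alpha(0)},\qquad
\Lambda_j=\sum_{e\ni j}\lambda_e .
\]
Thus $\lambda_{e,m}\le\lambda_e$, with equality when $\delta_{e,m}=0$. Any nonnegative values of the $\lambda_e$ can be realized by a choice of the $p_{k\ell}$.

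\subsection{The equivalent resistor network}

Connect cluster $j$ to ground by the conductance $h_j$, and give link $e$ a conductance $\gamma_e$. The \emph{equivalent network} is specified by
\begin{equation}\label{eq:network}
G=(H+L_\gamma)^{-1},\qquad L_\gamma=\sum_e\gamma_eb_eb_e^\top,\qquad
R_e=b_e^\top Gb_e,\qquad \boxed{\gamma_e=\lambda_e/\sqrt{R_e}}\,.
\end{equation}
Here $G_{jj}$ is the effective resistance from $j$ to ground, and $R_e$ is the effective resistance across $e$.

We solve~\eqref{eq:network} in a more general setting. Given an $n\times n$ matrix $\Omega\succ0$ and finitely many nonzero vectors $q_l\in\R^n$, define
\begin{equation}\label{eq:T}
T(X)=\Big(\Omega+\sum_l\frac{q_lq_l^\top}{\sqrt{q_l^\top Xq_l}}\Big)^{-1},\qquad X\succ0 .
\end{equation}
System~\eqref{eq:network} is the equation $G=T(G)$ for $\Omega=H$ and the nonzero vectors among the $\lambda_eb_e$. The next lemma adapts the contraction argument for Lewis weights in~\cite{cohen}.

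\begin{lemma}\label{lem:fix}
\textbf{\emph{(Fixed point)}} The map $T$ has a unique fixed point $G\succ0$, and its iterates started at $\Omega^{-1}$ decrease to $G$. For $X\succ0$ and $a\ge1$,
\begin{equation}\label{eq:compare}
X\succeq T(X)\ \Rightarrow\ X\succeq G,\qquad\qquad X\preceq aT(X)\ \Rightarrow\ X\preceq a^2G .
\end{equation}
\end{lemma}

\begin{proof}
The map $T$ is continuous and order preserving. It satisfies $T(X)\preceq\Omega^{-1}$, and $T(rX)\preceq\sqrt r\,T(X)$ for $r\ge1$. For small $t>0$ we have $tI\preceq T(tI)$, since $\|T(tI)^{-1}\|=O(t^{-1/2})$. The iterates from $\Omega^{-1}$ therefore decrease, stay above $tI$, and converge to a fixed point.

Suppose that $X\preceq aT(X)$ and $Y\succeq T(Y)$. Let $r\ge1$ be minimal with $X\preceq rY$. Then $X\preceq aT(rY)\preceq a\sqrt r\,Y$, so $r\le a\sqrt r$ and $r\le a^2$. This proves uniqueness and both implications.
\end{proof}

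\subsection{Covariance of an $\ell_1$-penalized Gaussian density}

Let $G$ be the fixed point of~\eqref{eq:T}, put $\sigma_l=\|q_l\|_G$, and define
\begin{equation}\label{eq:Phi}
\Phi(u)=\min_{|f_l|\le1}\ \frac12\Big\|u-\sum_lf_lq_l\Big\|^2_{\Omega^{-1}}+\frac12\sum_l\sigma_lf_l^2 .
\end{equation}
In the network~\eqref{eq:network}, $2\Phi(u)$ is the least energy needed to carry the injected currents $u$ to ground when link $e$ has capacity $\lambda_e$.

\begin{theorem}\label{th:cov}
\textbf{\emph{(Covariance and exponential moments)}} Let $y\in\R^n$ have density proportional to $e^{-V}$, where $\Omega\succ0$ and
\[
V(y)=\tfrac12\|y\|_\Omega^2+u_0^\top y+\sum_l|q_l^\top y+\delta_l| .
\]
\begin{enumerate}
\item[(a)] For all $u_0$ and $\delta_l$, we have $\Cov(y)\succeq G$.
\item[(b)] If $u_0=0$ and all $\delta_l=0$, then $\Cov(y)\preceq\frac8\pi G$.
\item[(c)] Under the conditions of (b), $\Phi(u)\le\log\E e^{u^\top y}\le\Phi(2u)$ for all $u\in\R^n$.
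\end{enumerate}
\end{theorem}

\begin{proof}
Write $t_l=q_l^\top y+\delta_l$ and $\Sigma=\Cov(y)$.

\emph{(a)} The density is locally Lipschitz and has Gaussian decay, so we may integrate by parts. This gives $\E\nabla V=0$ and $\E\{\nabla V\,y^\top\}=I$. By the Cauchy--Schwarz inequality, $F=\E\{\nabla V\nabla V^\top\}$ is invertible and $\Sigma\succeq F^{-1}$.

For $a>0$, let $\varphi_a(t)$ be $t/a$ clipped to $[-1,1]$. Another integration by parts gives
\begin{equation}\label{eq:parts}
\E\{\nabla V\,\varphi_a(t_l)\}=q_l\,\Prob(|t_l|<a)/a .
\end{equation}
Take the inner product with $F^{-1}q_l$. Since $\E(q_l^\top F^{-1}\nabla V)^2=q_l^\top F^{-1}q_l$ and $|\varphi_a|\le1$, we obtain
\begin{equation}\label{eq:small}
\Prob(|t_l|<a)/a\le(q_l^\top F^{-1}q_l)^{-1/2}.
\end{equation}
Letting $a\to0$ in~\eqref{eq:parts} shows that $\E\{\nabla V\sign(t_l)\}=\varpi_lq_l$, with $0\le\varpi_l\le(q_l^\top F^{-1}q_l)^{-1/2}$. Substituting $\nabla V=\Omega y+u_0+\sum_lq_l\sign(t_l)$ in the second factor of $F$, we find
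\[
F=\Omega+\sum_l\varpi_l\,q_lq_l^\top\preceq T(F^{-1})^{-1}.
\]
Thus $F^{-1}\succeq T(F^{-1})$, and Lemma~\ref{lem:fix} gives $\Sigma\succeq F^{-1}\succeq G$.

\emph{(b)} Fix $u$ and numbers $f_l\in(-1,1)$, and put $g=u-\sum_lf_lq_l$. Then
\[
u^\top y-V(y)=\tfrac12\|g\|^2_{\Omega^{-1}}-\tfrac12\|y-\Omega^{-1}g\|_\Omega^2-\sum_l(|t_l|-f_lt_l).
\]
In an eigenbasis of $\Omega$, the exponential of the second term is a product of translated one-dimensional Gaussian functions. Rearrangement centers them. The interval $\{t:|t|-ft\le r\}$ has length $2r/(1-f^2)$, so the rearrangement of $e^{-|t|+ft}$ is $e^{-(1-f^2)|t|}$. Inequality~\eqref{eq:bll} therefore yields
\begin{equation}\label{eq:key}
\log\E e^{u^\top y}\le\frac12\Big\|u-\sum_lf_lq_l\Big\|^2_{\Omega^{-1}}+\log\E\exp\Big(\sum_lf_l^2|t_l|\Big).
\end{equation}
Replace $(u,f)$ by $(au,af)$, divide by $a^2$, and let $a\to0$. Since $\E y=0$, we get, for all real $f_l$,
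\[
u^\top\Sigma u\le\Big\|u-\sum_lf_lq_l\Big\|^2_{\Omega^{-1}}+2\sum_lf_l^2\,\E|t_l| .
\]
Let $P=\Omega+\sum_lq_lq_l^\top/(2\E|t_l|)$ and $w=P^{-1}u$. Choose $f_l=q_l^\top w/(2\E|t_l|)$. Then $u-\sum_lf_lq_l=\Omega w$, and the right-hand side equals $w^\top Pw=u^\top P^{-1}u$. Hence $\Sigma\preceq P^{-1}$.

The function $e^{-|t|}$ is a positive mixture of the functions $e^{-rt^2/2}$, $r>0$~\cite{andrews}. The law of $y$ is thus a mixture of centered Gaussian laws, and Jensen's inequality gives
\begin{equation}\label{eq:mixture}
\E|t_l|\le\sqrt{2/\pi}\,\sqrt{q_l^\top\Sigma q_l}\,.
\end{equation}
It follows that $\Sigma\preceq P^{-1}\preceq\sqrt{8/\pi}\,T(\Sigma)$. Lemma~\ref{lem:fix} now gives $\Sigma\preceq(8/\pi)G$.

\emph{(c)} Let $f$ attain $\Phi(2u)$, and apply~\eqref{eq:key} with $f/2$. Denote by $\E'$, $T'$, and $G'$ the objects associated with the vectors $(1-f_l^2/4)q_l$. Since $T'(X)\preceq\frac43T(X)$, Lemma~\ref{lem:fix} gives $G'\preceq\frac{16}9G$. Part (b) and~\eqref{eq:mixture} then give $\E'|t_l|\le\frac{16}{3\pi}\sigma_l$. With $U=\frac14\sum_lf_l^2|t_l|$,
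\[
\log\E e^{U}=-\log\E'e^{-U}\le\E'U\le\frac4{3\pi}\sum_l\sigma_lf_l^2\le\frac12\sum_l\sigma_lf_l^2 .
\]
The first term in~\eqref{eq:key} is one quarter of the first term of $\Phi(2u)$. This proves the upper bound.

For the lower bound, translate the integration variable by $w$ and apply Jensen's inequality:
\[
\log\E e^{u^\top y}\ge u^\top w-\tfrac12\|w\|^2_\Omega-\sum_l\E\big\{|t_l+q_l^\top w|-|t_l|\big\}.
\]
The function $a\mapsto\E\{|t_l+a|-|t_l|\}$ is even and vanishes at zero. For $a>0$, its derivative is $\Prob(|t_l|<a)\le\min\{1,a/\sigma_l\}$, by~\eqref{eq:small} and $F^{-1}\succeq G$. The function is therefore at most $\max_{|f|\le1}(fa-\sigma_lf^2/2)$. Maximize the resulting bound over $w$. The expression is concave in $w$ and convex in $f$, and $f$ ranges over a compact cube, so the maximum and the minimum may be exchanged. The result is $\Phi(u)$.
\end{proof}

For $n=1$ and $q_1=1$, the ratio $\Var(y)/G$ tends to $1$ as $\Omega\to\infty$ and to $2$ as $\Omega\to0$. Thus the constant in (a) is optimal, and the constant $8/\pi\approx2.55$ cannot be lowered below $2$.

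\section{Steady-state performance analysis}

\subsection{Distribution of the error vector}

For $k\in\C_j$, define the scaled error $\theta_k(i)=(w_k(i)-w_j^o)/\sqrt\mu$. For $y=\col\{y_1,\dots,y_Q\}\in\R^{MQ}$, let $y^m\in\R^Q$ collect the $m$-th entries of the blocks. Let $\nu$ be the probability law with density proportional to $e^{-V}$, where
\begin{equation}\label{eq:V}
V(y)=\tfrac12\|y\|^2_{\cH}+\sum_{e,m}\lambda_{e,m}\big|b_e^\top y^m+\delta_{e,m}/\sqrt\mu\big| .
\end{equation}

We call a constant \emph{local} if it depends only on $M$ and $\epsilon$, on upper bounds for the cluster sizes, the fourth moments and the $\Lambda_j$, and on positive lower bounds for the eigenvalues of $R_{x,k}$, the noise variances and the nonzero $a_{\ell k}$. Local constants depend neither on $Q$ nor on the tasks. We write $O_2(a)$ for a random variable whose root-mean-square norm is at most a local constant times $a$.

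Integration by parts gives $\E_\nu\{y_j^\top\nabla_jV\}=M$, and hence $h_j\E_\nu\|y_j\|^2\le M+\Lambda_j\sqrt M\,\E_\nu\|y_j\|$. Thus
\begin{equation}\label{eq:numoment}
y_j=O_2(1)\quad\text{under }\nu .
\end{equation}

\begin{theorem}\label{th:law}
\textbf{\emph{(Steady-state law)}} Under Assumptions~\ref{as:data} and~\ref{as:step}, there are local constants $C$ and $\mu_0$ with the following property. For $\mu\le\mu_0$, arbitrary tasks, and all sufficiently large $i$, the iterates of~\eqref{eq:alg} can be coupled with $y\sim\nu$ so that
\begin{equation}\label{eq:law}
\frac1Q\sum_{j=1}^Q\sum_{k\in\C_j}\E\|\theta_k(i)-y_j\|^2\le C(\mu^{1/6}+\chi^2).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Moments within a cluster.} For $k\in\C_j$, recursion~\eqref{eq:alg} becomes
\begin{align*}
\theta_k'&=\theta_k(i)+v_k^{-1}K_j\sum_\ell c_{\ell k}\big(\sqrt\mu\,x_\ell z_\ell-\mu\,x_\ell x_\ell^\top\theta_k(i)\big),\\
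\theta_k(i+1)&=\sum_\ell a_{\ell k}\theta'_\ell-\mu\,v_k^{-1}K_j\,\eta_0\Gamma_k ,
\end{align*}
where the data are taken at time $i$. By~\eqref{eq:gamma}, $\|\eta_0\Gamma_k\|\le\Lambda_j\sqrt M$. The vector $\theta=\col\{\theta_k\}_{k\in\C_j}$ therefore has an update with three terms. The first is $\mathcal B\theta$, for a deterministic matrix $\mathcal B$. The second is conditionally centered, with conditional second moment at most $C(\mu+\mu^2\|\theta\|^2)$. The third has norm at most $C\mu$.

Let $Y_j=\sum_{k\in\C_j}v_k\theta_k$ be the centroid and $\check\theta=\col\{\theta_k-Y_j\}$ the disagreement. The matrix $A_j^\top\otimes I$ preserves the centroid. By primitivity, it contracts the disagreement by a factor $\varrho<1$ in a suitable Euclidean norm $\|\cdot\|_*$, with local constants. The action of $\mathcal B$ on the pair $(\|Y_j\|_{K_j^{-1}},\|\check\theta\|_*)$ is bounded entrywise by
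\[
\begin{bmatrix}1-c\mu&C\mu\\ C\mu&\varrho+C\mu\end{bmatrix},
\]
whose norm is at most $1-c\mu/2$ for small $\mu$. By Young's inequality, $N(i)=\E\{\|Y_j(i)\|^2_{K_j^{-1}}+\|\check\theta(i)\|_*^2\}$ satisfies $N(i+1)\le(1-c\mu)N(i)+C\mu$. Hence $\theta(i)=O_2(1)$ for all large $i$. It follows that $\check\theta(i+1)=(A_j^\top\otimes I)\check\theta(i)+O_2(\sqrt\mu)$, so $\check\theta(i)=O_2(\sqrt\mu)$ for all large $i$. We consider only such times from now on.

\emph{Step 2: The centroids follow a noisy gradient recursion.} Let $Y=\col\{Y_j\}$. Using $A_jv=v$ and $\sum_kc_{\ell k}=1$, we obtain
\begin{equation}\label{eq:centroid}
Y_j(i+1)=Y_j(i)-\mu K_j\big[\nabla_jV(Y(i))+r_j(i)+\xi_j(i)\big]+\sqrt\mu\,\zeta_j(i),
\end{equation}
where, with all sums taken over $\C_j$,
\begin{align*}
\zeta_j&=K_j\sum_\ell x_\ell z_\ell,\qquad\qquad
\xi_j=\sum_{k,\ell}c_{\ell k}(x_\ell x_\ell^\top-R_{x,\ell})\theta_k,\\
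r_j&=\sum_{k,\ell}c_{\ell k}R_{x,\ell}(\theta_k-Y_j)+\eta_0\sum_k\Gamma_k-\big(\nabla_jV(Y)-H_jY_j\big).
\end{align*}
The vectors $\zeta_j(i)$ are independent and centered, with covariance $K_jS_jK_j$ and bounded fourth moments. The vector $\xi_j(i)$ is centered given the past. Each term in the brackets of~\eqref{eq:centroid} is $O_2(1)$. We claim that
\begin{equation}\label{eq:residual}
\E\|r_j(i)\|^2\le C\mu^{1/6}.
\end{equation}

The first sum in $r_j$ is $O_2(\sqrt\mu)$. Since $\alpha$ is Lipschitz, so is the error made by replacing $\alpha_{k\ell}^m$ with $\alpha(\delta_{e,m})$. It remains to compare the signs in~\eqref{eq:gamma} with those in $\nabla V$.

Fix $e$ and $m$, and put $t(i)=b_e^\top Y^m(i)+\delta_{e,m}/\sqrt\mu$. Up to orientation, the argument of $s_{k\ell}^m$, divided by $\sqrt\mu$, is $t(i)+t'$ with $t'=O_2(\sqrt\mu)$. The two signs can differ only if $|t(i)|\le|t'|$. Set
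\[
n=\lceil\mu^{-1/2}\rceil,\qquad\tau=n\mu .
\]
By~\eqref{eq:centroid}, $t(i)=t(i-n)+U+O_2(\tau)$. Here $U$ is a sum of $n$ i.i.d.\ terms, is independent of $t(i-n)$, and has variance at least $c\tau$. The Berry--Esseen and Chebyshev inequalities give, for every $a>0$,
\[
\Prob(|t(i)|\le|t'|)\le\Prob(|t(i-n)+U|\le a)+\frac{C\tau^2}{a^2}
\le C\Big(\frac a{\sqrt\tau}+\frac1{\sqrt n}+\frac{\tau^2}{a^2}\Big).
\]
The choice $a=\tau^{5/6}$ makes this at most $C\mu^{1/6}$. In each entry, the weights of the signs sum to at most $\Lambda_j$, so Minkowski's inequality proves~\eqref{eq:residual}.

\emph{Step 3: Coupling with a diffusion.} Let $\cK=\diag\{K_j\}$ and consider
\begin{equation}\label{eq:sde}
dZ=-\cK\nabla V(Z)\,dt+\sqrt2\,\cK^{1/2}dW ,
\end{equation}
where $W$ is a standard Brownian motion. The drift is linear plus bounded, so weak solutions exist by Girsanov's theorem. Convexity of $V$ gives pathwise uniqueness, and hence a strong solution. This Langevin diffusion preserves $\nu$.

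Couple $Z(0)\sim\nu$ optimally with $Y(i)$ for the cost $\|\cdot\|^2_{\cK^{-1}}$, independently of the data from time $i$ on. We use the following theorem of Bonis~\cite{bonis}: a normalized sum of $n$ i.i.d.\ centered isotropic vectors with finite fourth moment is within quadratic Wasserstein distance $C/\sqrt n$ of the standard Gaussian law, where $C$ depends only on the dimension and that moment. By this result and Assumption~\ref{as:step}, the next $n$ data of cluster $j$ can be coupled with $W_j$ so that
\[
\omega_j=\sqrt\mu\sum_{i'=i}^{i+n-1}\zeta_j(i')-\sqrt2K_j^{1/2}W_j(\tau)
\qquad\text{satisfies}\qquad
\E\|\omega_j\|^2\le C\tau(n^{-1}+\chi^2).
\]
We choose these couplings independently across clusters, and independently of the past and of $Z(0)$.

For $0\le t\le\tau$, put $i_t=i+\lfloor t/\mu\rfloor$ and
\[
X(t)=Y(i_t)-Z(t),\qquad g(t)=\nabla V(Y(i_t))-\nabla V(Z(t))+r(i_t).
\]
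Subtracting~\eqref{eq:sde} from~\eqref{eq:centroid} gives
\[
X(\tau)=X(0)-\cK\int_0^\tau g(t)\,dt+\omega-\mu\cK\sum_{i'=i}^{i+n-1}\xi(i').
\]
The last two terms are centered given the past and $Z(0)$. Since $n^{-1}\le\tau$,
\begin{equation}\label{eq:block}
\E\|X(\tau)\|^2_{\cK^{-1}}\le\E\|X(0)\|^2_{\cK^{-1}}-2\int_0^\tau\E\{X(0)^\top g(t)\}\,dt+CQ\tau(\tau+\chi^2).
\end{equation}
Strong convexity of $V$ gives
\[
X(t)^\top g(t)\ge\|X(t)\|_{\cH}^2+X(t)^\top r(i_t)\ge\tfrac12\|X(t)\|^2_{\cH}-\tfrac12\|r(i_t)\|^2_{\cH^{-1}} .
\]
By Step~1 and~\eqref{eq:numoment}, each block of $X(t)$ and $g(t)$ is $O_2(1)$, and each block of $X(t)-X(0)$ is $O_2(\sqrt\tau)$. Together with~\eqref{eq:residual}, this yields
\[
\E\{X(0)^\top g(t)\}\ge\tfrac12\E\|X(0)\|^2_{\cH}-CQ\mu^{1/6}.
\]
Let $\mathcal W(i)$ be the optimal coupling cost between $Y(i)$ and $\nu$. Since $Z(\tau)\sim\nu$, inequality~\eqref{eq:block} implies
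\[
\mathcal W(i+n)\le(1-c\tau)\mathcal W(i)+CQ\tau(\mu^{1/6}+\chi^2).
\]
Iterating gives $\limsup_i\mathcal W(i)\le CQ(\mu^{1/6}+\chi^2)$. The bound $\theta_k-Y_j=O_2(\sqrt\mu)$ completes the proof.
\end{proof}

\subsection{Mean-square deviation of each node}

For an entry $m$, let $G^{(m)}$ solve~\eqref{eq:network} after the links with $\delta_{e,m}\ne0$ are removed. The influence of these links is measured by
\[
\beta_m=\max_j\frac1{h_j}\sum_{e\ni j:\ \delta_{e,m}\ne0}\lambda_{e,m}.
\]

\begin{theorem}\label{th:node}
\textbf{\emph{(Node performance)}} Consider the white case under Assumptions~\ref{as:data} and~\ref{as:step}, with the network, the tasks and $\eta_0$ fixed. Let $k\in\C_j$. Every limit point $\mathsf d$ of $\mu^{-1}\E\{[w_k(i)-w_j^o]_m^2\}$, as $i\to\infty$ and then $\mu\to0$, satisfies
\begin{equation}\label{eq:node}
G^{(m)}_{jj}\le\mathsf d\le\Big(\sqrt{\tfrac8\pi\,G^{(m)}_{jj}}+\beta_m\Big)^2 .
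\end{equation}
\end{theorem}

\begin{proof}
In the white case, $\nu$ factorizes over the entries. We have $\big||t+a|-|a|\big|\le|t|$, and $|t+a|-|a|\to\pm t$ as $a\to\pm\infty$. By dominated convergence, the law of $y^m$ converges, together with its second moments, to the law with density proportional to $\exp(-V_0(y)-u^\top y)$ on $\R^Q$. Here
\[
V_0(y)=\tfrac12\|y\|_H^2+\sum_{e:\ \delta_{e,m}=0}\lambda_e|b_e^\top y|,\qquad
u=\sum_e\lambda_{e,m}\sign(\delta_{e,m})\,b_e .
\]
Let $y$ have this law. Theorem~\ref{th:law} gives $\mathsf d=\E y_j^2$, and Theorem~\ref{th:cov}(a) gives the lower bound.

Let $y^0$ have density proportional to $e^{-V_0}$, and let $\mathbf 1$ be the vector of ones. Since $b_e^\top\mathbf 1=0$, the density of $y^0+\beta_m\mathbf 1$ relative to that of $y$ is proportional to $\exp\sum_j(\beta_mh_j+u_j)y_j$. This function is coordinatewise nondecreasing because $|u_j|\le\beta_mh_j$. The density of $y$ is log-supermodular, since $|y_j-y_{j'}|$ is submodular. Under such a density, nondecreasing functions are nonnegatively correlated (the FKG inequality, see~\cite{karlin}). Therefore $y_j$ is stochastically at most $y_j^0+\beta_m$. In the same way, it is stochastically at least $y_j^0-\beta_m$. The quantile coupling thus satisfies $|y_j-y_j^0|\le\beta_m$, and Theorem~\ref{th:cov}(b) gives the upper bound.
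\end{proof}

If entry $m$ is common to all clusters, then $\beta_m=0$. The value $\mu\sqrt{8/\pi}\,G_{jj}$ then predicts its MSD within $5\log_{10}(8/\pi)<2.03$ dB, whatever the topology and the weights. For the reweighted norm, $\lambda_{e,m}=\lambda_e\epsilon/(\epsilon+|\delta_{e,m}|)$. If $\epsilon$ is decreased with the $\lambda_e$ held fixed, then $\beta_m\to0$, and the same accuracy is approached on every entry.

\subsection{Worst-case network error}

We measure the performance of the whole network by
\[
\err(i)=\frac1{\mu MQ}\sum_{j=1}^Q\frac{h_j}{|\C_j|}\sum_{k\in\C_j}\E\|w_k(i)-w_j^o\|^2,
\qquad
\err=\frac1{MQ}\sum_{j=1}^Qh_j\,\E_\nu\|y_j\|^2 .
\]
Theorem~\ref{th:law}, \eqref{eq:numoment}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:transfer}
\limsup_{i\to\infty}|\err(i)-\err|\le C(\mu^{1/12}+\chi)
\end{equation}
with a local constant. In the white case, $\err=1$ when $\eta=0$, so $1/\err$ is the gain from cooperation between clusters.

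Fix an integer $1\le s\le M$ and let $\rho=s/M$. Let $\overline\err(\lambda)$ be the supremum of $\err$ over all tasks in which neighboring clusters differ in at most $s$ entries. The positions of these entries may depend on the link, and the differences may have any size. For the $\ell_1$-norm, $\overline\err(\lambda)$ does not depend on $\mu$, because this class is invariant under scaling. Since~\eqref{eq:transfer} is uniform in the tasks, $\overline\err(\lambda)$ is the worst-case steady-state error of the algorithm, up to the remainder in~\eqref{eq:transfer}.

\begin{theorem}\label{th:worst}
\textbf{\emph{(Guaranteed performance)}} Let Assumptions~\ref{as:data} and~\ref{as:step} hold. With $G$ given by~\eqref{eq:network}, define
\begin{equation}\label{eq:J}
J(\lambda)=\frac1Q\sum_{j=1}^Q\Big(h_jG_{jj}+\rho\,\frac{\Lambda_j^2}{h_j}\Big).
\end{equation}
For the $\ell_1$-norm, every cluster graph, and all weights,
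\begin{equation}\label{eq:worst}
\frac{J(\lambda)}{3\kappa^2}\le\overline\err(\lambda)\le7J(\lambda).
\end{equation}
The upper bound also holds for the reweighted $\ell_1$-norm.
\end{theorem}

\begin{proof}
Let $V_0$ be the potential~\eqref{eq:V} for identical tasks, and let $\mathcal G$ be the fixed point of the associated map~\eqref{eq:T}. Replacing $\cH$ by $H\otimes I$ changes this fixed point into $G\otimes I$. Since $H\otimes I\preceq\cH\preceq\kappa H\otimes I$, Lemma~\ref{lem:fix} gives
\begin{equation}\label{eq:kappa}
\kappa^{-2}\,G\otimes I\preceq\mathcal G\preceq G\otimes I .
\end{equation}
Put $B=\sum_j\Lambda_j^2/h_j$ and $\varphi(y)=\|y\|^2_{H\otimes I}$, so that $MQ\,\err=\E_\nu\varphi$.

\emph{Upper bound.} Let $\Lambda_{j,m}$ be the sum of $\lambda_e$ over the links $e\ni j$ with $\delta_{e,m}\ne0$. Then $\Lambda_{j,m}\le\Lambda_j$ and $\sum_m\Lambda_{j,m}\le s\Lambda_j$. The partial derivative of $U=V-V_0$ with respect to $[y_j]_m$ is at most $2\Lambda_{j,m}$ in absolute value. Hence
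\[
\|\nabla U\|^2_{(H\otimes I)^{-1}}\le4sB .
\]
For $0\le t\le1$, let $N(t)$ be the mean of $\varphi$ under the density proportional to $e^{-V_0-tU}$. Inequality~\eqref{eq:bl} applies to this density with $\Omega=H\otimes I$, because $V_0+tU$ is a convex combination of $V_0$ and $V$. Therefore
\[
N'(t)=-\Cov(\varphi,U)\le\sqrt{4N(t)}\,\sqrt{4sB},
\]
and so $\sqrt{N(1)}\le\sqrt{N(0)}+2\sqrt{sB}$. Theorem~\ref{th:cov}(b) and~\eqref{eq:kappa} give $N(0)\le\frac8\pi M\Tr(HG)$. By the Cauchy--Schwarz inequality,
\[
N(1)\le\big(\tfrac8\pi+4\big)\big(M\Tr(HG)+sB\big)\le7MQ\,J(\lambda).
\]

\emph{Lower bound.} For any tasks, Theorem~\ref{th:cov}(a) and~\eqref{eq:kappa} give
\begin{equation}\label{eq:bv}
\E_\nu\varphi\ge\kappa^{-2}M\Tr(HG)+\sum_jh_j\|\E_\nu y_j\|^2 .
\end{equation}
Let $(n_1,\dots,n_Q)$ be a permutation of $(1,\dots,Q)$. Set the first $s$ entries of $w_j^o$ equal to $an_j$ and the other entries equal to zero. Define
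\[
u_j=\sum_{e=\{j,j'\}}\lambda_e\sign(n_j-n_{j'}).
\]
The moment bound~\eqref{eq:numoment} is uniform in $a$. Thus, as $a\to\infty$, the identity $\E_\nu\nabla V=0$ gives $[H_j\E_\nu y_j]_m\to-u_j$ for each $m\le s$. The last sum in~\eqref{eq:bv} then has lower limit at least $\kappa^{-2}s\sum_ju_j^2/h_j$.

For a uniformly random permutation and distinct $j,j',j''$, the product $\sign(n_j-n_{j'})\sign(n_j-n_{j''})$ has mean $1/3$. The mean of $u_j^2$ is therefore at least $\Lambda_j^2/3$. Some permutation has $\sum_ju_j^2/h_j\ge B/3$, which proves the lower bound.
\end{proof}

The lower bound uses a simple pattern, with $M-s$ entries common to all clusters and $s$ entries specific to each. In the white case, it shows that cooperation can be worse than non-cooperation once $\rho\sum_j\Lambda_j^2/h_j>3Q$. For fixed $p_{k\ell}$, the values of $\eta$ that guarantee a gain are thus at most of order $\sqrt{\mu/\rho}$. This agrees with the experiments of~\cite{nassif}, in which the useful range of $\eta$ shrinks as the tasks become less similar.

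\section{Selection of the regularization weights}

In this section we use the $\ell_1$-norm and study the best guaranteed error $\err^\star=\inf_{\lambda\ge0}\overline\err(\lambda)$.

\subsection{A convex design rule}

The matrix $G$ depends implicitly on the weights, but the reverse relation is explicit. By Lemma~\ref{lem:fix}, any conductances $\gamma\ge0$ form the equivalent network of the weights
\begin{equation}\label{eq:rule}
\lambda_e(\gamma)=\gamma_e\sqrt{b_e^\top(H+L_\gamma)^{-1}b_e}\,.
\end{equation}
We may therefore optimize over conductances. Consider
\begin{equation}\label{eq:Psi}
\Psi^\star=\min_{\gamma\ge0}\Psi(\gamma),\qquad
\Psi(\gamma)=\frac1Q\Big[\Tr\big(H(H+L_\gamma)^{-1}\big)+\rho\Tr(H^{-1}L_\gamma)\Big].
\end{equation}
The function $\Psi$ is convex and coercive. Problem~\eqref{eq:Psi} is a grounded version of the effective resistance minimization of Ghosh, Boyd, and Saberi~\cite{ghosh}.

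\begin{theorem}\label{th:design}
\textbf{\emph{(Near-optimal weights)}} Let Assumptions~\ref{as:data} and~\ref{as:step} hold, let the cluster graph have maximum degree $\Delta\ge1$, and let $\gamma^\star$ solve~\eqref{eq:Psi}. Then
\begin{equation}\label{eq:design}
\frac2{9\kappa^2}\,\Psi^\star\le\err^\star\le\overline\err\big(\lambda(\gamma^\star/\sqrt\Delta)\big)\le7\sqrt\Delta\,\Psi^\star .
\end{equation}
If the graph is vertex-transitive and all $h_j$ are equal, then $\gamma^\star$ can be chosen invariant under its automorphisms, and~\eqref{eq:design} holds with $\Delta$ replaced by $2$.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda(\gamma)$ and $t_j=h_j^{-1}\sum_{e\ni j}\gamma_e$, so that $\Tr(H^{-1}L_\gamma)=\sum_jt_j$. The $j$-th diagonal entry of $G^{-1}$ is $h_j(1+t_j)$. By the Cauchy--Schwarz inequality, its reciprocal is a lower bound for $G_{jj}$, and for $R_e$ whenever $e\ni j$. Hence
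\begin{equation}\label{eq:diag}
h_jG_{jj}\ge\frac1{1+t_j},\qquad\frac{\Lambda_j^2}{h_j}\ge\frac{t_j^2}{1+t_j}.
\end{equation}
Since $t\le(\frac12+\frac32t^2)/(1+t)$ and $\rho\le1$, we get $\rho t_j\le\frac12h_jG_{jj}+\frac32\rho\Lambda_j^2/h_j$. Thus $\Psi(\gamma)\le\frac32J(\lambda)$. Every $\lambda$ arises from some $\gamma$, so Theorem~\ref{th:worst} gives the lower bound.

In the other direction, the Cauchy--Schwarz inequality and $\gamma_eR_e\le1$ give
\begin{equation}\label{eq:degree}
\frac{\Lambda_j^2}{h_j}\le t_j\sum_{e\ni j}\gamma_eR_e\le\Delta\,t_j .
\end{equation}
Dividing $\gamma^\star$ by $\sqrt\Delta$ divides each $t_j$ by $\sqrt\Delta$ and multiplies $\Tr(HG)$ by at most $\sqrt\Delta$. Therefore $J(\lambda(\gamma^\star/\sqrt\Delta))\le\sqrt\Delta\,\Psi^\star$, and Theorem~\ref{th:worst} gives the upper bound.

In the vertex-transitive case, convexity allows us to average $\gamma^\star$ over the automorphisms. For invariant conductances, $\sum_{e\ni j}\gamma_eR_e$ does not depend on $j$. Its sum over $j$ is $2\Tr(L_\gamma G)\le2Q$, so~\eqref{eq:degree} holds with $2$ in place of $\Delta$.
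\end{proof}

\subsection{Illustrative examples}

\begin{corollary}\label{cor:examples}
\textbf{\emph{(Effect of the topology)}} Consider the white case under Assumptions~\ref{as:data} and~\ref{as:step}, with all $h_j$ equal.
\begin{enumerate}
\item[(a)] On every connected cluster graph of maximum degree $\Delta$,
\[
\tfrac29\sqrt\rho\le\err^\star\le7\sqrt\Delta\,\big(10\rho^{1/3}+2/Q\big).
\]
\item[(b)] On the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, for $L$ large enough given $d$ and $\rho$, the error $\err^\star$ equals
\[
\rho^{1/3}\quad(d=1),\qquad\sqrt{\rho\log(2/\rho)}\quad(d=2),\qquad\sqrt\rho\quad(d\ge3),
\]
up to factors that depend only on $d$.
\item[(c)] On the complete graph, $\err^\star$ equals $\sqrt\rho+1/Q$ up to absolute constant factors.
\item[(d)] On a star with $Q\ge1/\rho$ clusters, $\err^\star\ge1/72$.
\end{enumerate}
\end{corollary}

\begin{proof}
After rescaling $\gamma$ and $\lambda$, we may take $H=I$.

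\emph{(a)} By~\eqref{eq:diag}, $\Psi\ge\min_{t\ge0}\{(1+t)^{-1}+\rho t\}=2\sqrt\rho-\rho\ge\sqrt\rho$. For the upper bound, let $r=\min\{Q,\lceil\rho^{-1/3}\rceil\}$. Give conductance $r^2$ to the links of a spanning tree and zero to the others. Each cluster $j$ lies in a subtree with $r$ vertices. Send a unit current from $j$ along this subtree, and let each of its vertices drain $1/r$ to ground. The energy is at most $1/r+r/r^2$, so $G_{jj}\le2/r$ by Thomson's principle. Thus $\Psi^\star\le2/r+2\rho r^2\le10\rho^{1/3}+2/Q$. Apply Theorem~\ref{th:design}.

\emph{(b)} The lattice is vertex- and edge-transitive, so a common conductance $\gamma$ is optimal in~\eqref{eq:Psi}. It satisfies $2d\rho\gamma\le\Psi(0)=1$. Diagonalize the Laplacian in the Fourier basis. The resulting Riemann sums converge uniformly on this range of $\gamma$, so, as $L\to\infty$,
\[
\Psi^\star\to\min_{\gamma\ge0}\Big\{\int_{[-\frac12,\frac12]^d}\frac{dt}{1+4\gamma\sum_{a=1}^d\sin^2(\pi t_a)}+2d\rho\gamma\Big\}.
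\]
The denominator is comparable to $1+\gamma\|t\|^2$. The integral therefore has order $(1+\gamma)^{-1/2}$ for $d=1$, order $\log(2+\gamma)/(1+\gamma)$ for $d=2$, and order $(1+\gamma)^{-1}$ for $d\ge3$. Minimizing over $\gamma$ gives the three rates.

\emph{(c)} A common conductance is again optimal, and direct minimization gives $\Psi^\star=1/Q+(1-1/Q)(2\sqrt\rho-\rho)$. Apply the vertex-transitive case of Theorem~\ref{th:design}.

\emph{(d)} If the average link weight is at least one, the hub contributes at least $\rho(Q-1)^2/Q\ge1/4$ to $J$. Otherwise, at least half of the leaves have $\Lambda_j\le2$. For these leaves, \eqref{eq:diag} gives $t_j-1\le\Lambda_j^2\le4$, and hence $G_{jj}\ge1/6$. In both cases $J\ge1/24$, and Theorem~\ref{th:worst} completes the proof.
\end{proof}

For comparison, suppose that the clusters knew which entries they share. In each entry they could then use zero weight on the links where the tasks differ, and let the other weights tend to infinity. In the white case, the law of $y^m$ would tend to a Gaussian law on the vectors that are constant on each remaining connected component, and $\E\|y^m\|_H^2$ would tend to the number of components. Counting the links removed from a spanning tree gives $\err\le\rho+1/Q$ on every connected graph. Against this benchmark, the guaranteed gain of $\ell_1$ cooperation, measured in decibels for large networks and small $\rho$, is one half on a three-dimensional lattice and one third on a ring. On a large star it stays bounded.

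\section{Conclusion and perspectives}

For small noise-matched step-sizes, we showed that the steady-state accuracy of proximal multitask diffusion LMS is governed by a resistor network with self-consistent conductances. With white regressors, this network gives the MSD of each node on the common entries within $2.03$ dB, and the worst-case error over sparsely differing tasks within absolute constants. It also reduces the choice of regularization weights to a convex program, with a loss that depends only on the maximum degree.

Two questions remain open. First, our analysis does not cover step-sizes that are far from matched, such as a uniform step-size under strongly heterogeneous noise. The limiting diffusion is then generally not reversible, and we do not know whether a similar formula holds. Second, the optimal constant in Theorem~\ref{th:cov}(b) lies between $2$ and $8/\pi$, and we have not determined it.

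\end{document}
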